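# Variance Reduction for Non-Convex Optimization: Optimal Confidence and Near-Optimal Quantum Speed-Up

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many component gradients are needed to reach a point with $\|\nabla f(x)\|^2\le\varepsilon$, when $f$ is an average of $n$ non-convex $L$-smooth functions on $\mathbb R^d$ with initial gap $\Delta$. Write $K=L\Delta/\varepsilon$. Allen-Zhu and Hazan proved the bound $O(n+n^{2/3}K)$. It has since been improved to $O(n+\sqrt nK)$, which is optimal for classical methods with constant success probability. We go beyond this bound in two directions.

First, we determine the classical complexity at every failure probability $\delta$. Up to universal constants it is $\min\{nK,\ n+\sqrt nK+(nK)^{2/3}\log^{1/3}(1/\delta)\}$, and one algorithm attains it for all $\delta$ at once.

Second, we show that $\widetilde O(n+\sqrt{\min\{n,d\}}\,K)$ quantum queries suffice. This removes a term $(nd)^{1/3}K$ from the previous quantum bound. We prove that it is optimal up to logarithmic factors once $d$ is at least a constant times $\log^2K$.

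## 1 Introduction

Training a neural net, or a classifier with a non-convex loss, leads to the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1.1}$$

where every $\nabla f_i$ is $L$-Lipschitz. We are given a starting point $x^\phi$ and a number $\Delta\ge f(x^\phi)-\inf f$. The goal is an *$\varepsilon$-stationary point*, meaning $\|\nabla f(x)\|^2\le\varepsilon$. The cost is the number of queries to component gradients. We put $K=L\Delta/\varepsilon$ and assume $K\ge1$. The following is known.

- Gradient descent (GD) costs $O(nK)$, and deterministic methods cannot do better [9].
- Allen-Zhu and Hazan [1], and independently Reddi et al. [2], showed that SVRG costs $O(n+n^{2/3}K)$.
- SPIDER [4] and PAGE [6] cost $O(n+\sqrt nK)$. Peng, Tang and Jia [7] recently proved a matching lower bound in high dimension.

The last result settles the case of constant success probability and classical queries. Two questions remain.

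The first is the price of failure probability $\delta$. Independent restarts multiply the cost by $\log(1/\delta)$. A union bound over the iterations of SPIDER, even with a retuned epoch length, multiplies $\sqrt nK$ by at least $\sqrt{\log(1/\delta)}$. Checking epochs with function values, an idea used in [8], and repeating the bad ones adds $n\log(1/\delta)$. None of these turns out to be optimal.

The second is the cost when components can be queried in superposition. The best bound we know of is $\widetilde O(n+((nd)^{1/3}+\sqrt d)K)$, by Zhang, Zhang, Fang, Wang and Li [10]. It improves on SPIDER only for $d<\sqrt n$.

### 1.1 Our Results

Define

$$Q(n,K,\delta)=\min\Big\{nK,\ \ n+\sqrt n\,K+(nK)^{2/3}\ln^{1/3}\frac1\delta\Big\}.\tag{1.2}$$

**Classical queries.** Under the assumptions and the oracle of [1], we give a method that always returns an $\varepsilon$-stationary point. For every $\delta$, it stops within $O(Q(n,K,\delta))$ queries with probability at least $1-\delta$ (Theorem 5.1). No dimension-free method does better, for any $\delta\in[0,1/3]$ (Theorem 6.1).

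For example, take $K=n$ and $\delta=e^{-n}$. All three approaches above then cost at least $n^2$, as GD does. The true complexity is $\Theta(n^{5/3})$.

**Quantum queries.** Under the same assumptions on the $f_i$, we show that $\widetilde O(n+\sqrt{\min\{n,d\}}\,K)$ quantum queries suffice (Theorem 5.2). For $d\le n$, the coefficient of $K$ no longer depends on $n$. The improvement over SPIDER thus extends from $d<\sqrt n$ to nearly all $d<n$.

Theorem 6.2 gives a lower bound that matches up to logarithmic factors. It also shows that quantum queries gain only a constant factor in high dimension. These quantum results concern a stronger oracle than that of [1], and they count queries, not gates.

**Our Technique.** Both algorithms take normalized steps, as SPIDER does. The classical analysis does not require each epoch to be accurate. The method can fail only if its error is large *on average over all epochs*, which is far less likely. The matching lower bound hides a path in a binary tree, using a weak bias on each edge.

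Quantum mean estimation has cost linear in the inverse accuracy. Estimating the change of $\nabla f$ over $2^j$ steps therefore costs about $\sqrt d\,2^j$, or $\sqrt d$ per step at every scale. We keep one snapshot per scale, so that only logarithmically many errors accumulate.

The quantum lower bound needs a hard chain much longer than the dimension. We build one that stores its progress in logarithmically many reusable registers, like a binary counter.

### 1.2 Extensions

**Infinite Sums.** The quantum method needs only mean-squared smoothness. It also applies to expectations with gradient variance $\sigma^2$, at cost $\widetilde O(\sqrt d\,(K+\sigma/\sqrt\varepsilon))$; see Remark 5.3. The earlier dependence on $\varepsilon$ was $\varepsilon^{-5/4}$ in [11] and $\varepsilon^{-7/6}$ in [12]. Ours is $\varepsilon^{-1}$.

### 1.3 Other Related Works

Our classical estimator is that of SARAH and SPIDER [3, 4]. What is new is its schedule and its tail analysis. Nested snapshots come from Zhou, Xu and Gu [5]. Their dyadic arrangement is the tree mechanism of differential privacy [16], which was combined with variance reduction in [17].

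Chains with hidden directions and soft projections are due to Carmon et al. [15]. Weakly biased tables with exact column sums are used in [7]. Our quantum lower bound uses the hybrid argument of [18], applied to optimization in [20, 21], and the dimension-counting argument of Farhi et al. [19].

## 2 Notations and Algorithm

Set $\gamma=\sqrt\varepsilon$ and $\eta=\gamma/(2L)$. The notation $\widetilde O$ hides factors polylogarithmic in $d$, $K$, $1/\delta$ and, where it appears, $\sigma/\gamma$.

A classical query $(i,x)$ returns $\nabla f_i(x)$. A quantum query applies the unitary $|i,x,z\rangle\mapsto|i,x,z\oplus\nabla f_i(x)\rangle$. As in [10, 11], the upper bound ignores rounding. The quantum lower bound holds at every finite precision. Both lower bounds remain true if the oracle also returns $f_i(x)$.

---

**Algorithm 1** (epoch length $q$, number of epochs $S$)

1. Set $\widetilde x\leftarrow x^\phi$ and compute $\nabla f(\widetilde x)$.
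2. For $s=1,\dots,S$:
   - Set $x_0\leftarrow\widetilde x$ and $v_0\leftarrow\nabla f(\widetilde x)$.
   - For $k=0,\dots,q-1$:
     - if $k\ge1$, compute an estimate $v_k$ of $\nabla f(x_k)$;
     - if $\|v_k\|\le\gamma/2$, leave the inner loop;
     - set $x_{k+1}\leftarrow x_k-\eta v_k/\|v_k\|$.
   - Let $\widetilde x$ be the last iterate and compute $\nabla f(\widetilde x)$. If $\|\nabla f(\widetilde x)\|\le\gamma$, return $\widetilde x$.
3. Report failure.

---

The estimators are specified in Section 4. We write $E_s=\max_k\|v_k-\nabla f(x_k)\|$ for the largest error in epoch $s$, with $E_s=0$ if that epoch is not executed.

## 3 Two Useful Lemmas

The first lemma holds for every estimator and every outcome of its randomness.

**Lemma 3.1** (descent). *If $qS\ge16K$ and Algorithm 1 fails, then $\sum_sE_s\ge S\gamma/8$.*

*Proof.* A step is taken only when $\|v_k\|>\gamma/2$. By smoothness, a step in epoch $s$ satisfies

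$$f(x_k)-f(x_{k+1})\ge\eta\|v_k\|-\eta E_s-L\eta^2/2\ge\eta(\gamma/4-E_s).$$

An epoch with $q$ steps thus decreases $f$ by at least $q\eta(\gamma/4-E_s)$.

Suppose an epoch leaves its loop early and does not return. Then $\|v_k\|\le\gamma/2$ while $\|\nabla f(x_k)\|>\gamma$, so $\gamma/4-E_s<0$. The same bound therefore holds for this epoch too. Summing over epochs gives

$$\frac{S\gamma}4-\sum_sE_s\le\frac{\Delta}{q\eta}=\frac{2K\gamma}q\le\frac{S\gamma}8.\qquad\square$$

The second lemma records two published tools.

**Lemma 3.2** (estimation).

*(a) (Pinelis [14].) Let $M_k$ be a martingale in $\mathbb R^d$ with $M_0=0$ and $\|M_k-M_{k-1}\|\le c_k$, where $\sum c_k^2\le\tau^2$. Then $\Pr[\max_k\|M_k\|\ge r]\le2e^{-r^2/(2\tau^2)}$.*

*(b) (Cornelissen, Hamoudi and Jerbi [13].) Let $X\in\mathbb R^d$ be a random vector with $\mathbb E\|X-\mathbb EX\|^2\le R^2$, given by unitaries that prepare its distribution and evaluate it. Let $0<\xi\le R$. A quantum algorithm estimates $\mathbb EX$ to Euclidean error $\xi$, with probability at least $1-\delta$, using $\sqrt d\,(R/\xi)\,\mathrm{polylog}(2dR/(\xi\delta))$ calls to these unitaries and their inverses.*

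## 4 Upper Bounding the Error

**High-Level Ideas.** A classical epoch with $q$ steps and $O(n)$ samples has error of order $\gamma$ with probability about $e^{-n/q^2}$. By Lemma 3.1, failure requires such errors on average over $K/q$ epochs. The exponents add up to $nK/q^3$. In the quantum case, a single long epoch suffices.

**Technical Details.** The classical estimator draws a fresh multiset $I_k$ of $b=\lceil600n/q\rceil$ independent uniform indices and sets

$$v_k=v_{k-1}+\frac1b\sum_{i\in I_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big).\tag{4.1}$$

**Lemma 4.1.** *Let $1\le q\le\min\{\sqrt n,K\}$ and $S=\lceil16K/q\rceil$. Algorithm 1 with (4.1) uses $O(nK/q)$ queries and fails with probability at most $\exp(-nK/q^3)$. For $q=1$ it never fails.*

*Proof.* An epoch costs at most $n+2qb=O(n)$ queries.

Condition on the history before epoch $s$, and reveal its samples one at a time. The errors $v_k-\nabla f(x_k)$ are values of a martingale with at most $qb$ increments, each of norm at most $2L\eta/b=\gamma/b$. Lemma 3.2(a) applies with $\tau^2=q\gamma^2/b$, so

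$$\mathbb E\big[e^{E_s^2/(4\tau^2)}\mid\text{history}\big]\le1+\int_1^\infty2y^{-2}\,dy=3.$$

By Lemma 3.1 and Cauchy–Schwarz, failure implies $\sum_sE_s^2\ge S\gamma^2/64$. Markov's inequality bounds the probability of this by

$$3^S\exp\Big(-\frac{Sb}{256q}\Big)\le\exp\Big(-\frac{Sn}{q^2}\Big)\le\exp\Big(-\frac{nK}{q^3}\Big).$$

The first inequality uses $n/q^2\ge1$ and $600/256>1+\ln3$. For $q=1$, every $E_s$ is zero. $\square$

For the quantum estimator, let $2^j$ be the largest power of two dividing $k$, and put $k'=k-2^j$. Set

$$v_k=v_{k'}+\widehat\mu_k,\tag{4.2}$$

where $\widehat\mu_k$ estimates the mean of $\nabla f_i(x_k)-\nabla f_i(x_{k'})$ over uniform $i$. We obtain it from Lemma 3.2(b), with error $\xi=\gamma/(10\log_2q)$ and failure probability $\delta/q$.

**Lemma 4.2.** *Let $S=1$, and let $q$ be the power of two in $[16K,32K)$. Algorithm 1 with (4.2) uses $2n+\widetilde O(\sqrt d\,K)$ queries and fails with probability at most $\delta$.*

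*Proof.* With probability at least $1-\delta$, all estimates $\widehat\mu_k$ have error at most $\xi$. Passing from $k$ to $k'$ deletes a one from the binary expansion of $k$. Hence $v_k-\nabla f(x_k)$ is a sum of at most $\log_2q$ such errors. This gives $E_1\le\gamma/10$, and Lemma 3.1 excludes failure.

Since $\|x_k-x_{k'}\|\le2^j\eta$, Lemma 3.2(b) applies with $R=2^j\gamma/2$. Each evaluation of the random vector takes $O(1)$ queries, so $\widehat\mu_k$ costs $\widetilde O(\sqrt d\,2^j)$. Each $j<\log_2q$ occurs for at most $q/2^{j+1}$ values of $k$. The total is $\widetilde O(\sqrt d\,q)$. $\square$

## 5 Final Theorems

Let $q_0$ be the largest power of two not exceeding $\min\{\sqrt n,K\}$. **Algorithm 2** runs the method of Lemma 4.1 for $q=q_0,q_0/2,\dots,1$. Each run starts from $x^\phi$, and the algorithm stops at the first success.

**Theorem 5.1.** *Algorithm 2 always returns an $\varepsilon$-stationary point of (1.1). Its expected cost is $O(n+\sqrt nK)$. For every $\delta\in[0,1)$, its cost is $O(Q(n,K,\delta))$ with probability at least $1-\delta$.*

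*Proof.* Every returned point has been checked, and the run with $q=1$ cannot fail. The cost bounds grow geometrically, so all runs down to a given $q$ together cost $O(nK/q)$.

Take the largest $q$ in the schedule with $q^3\le nK/\ln(1/\delta)$, or $q=1$ if there is none. That run fails with probability at most $\delta$, and $nK/q=O(Q(n,K,\delta))$.

Finally, $q_0^3\le nK$, so the run with $q=q_0/2^j$ fails with probability at most $e^{-8^j}$. The expected cost is therefore $O(nK/q_0)=O(n+\sqrt nK)$. $\square$

**Theorem 5.2.** *For $\delta\in(0,1/3]$, a quantum algorithm finds an $\varepsilon$-stationary point of (1.1) with probability at least $1-\delta$, using*

$$O(n)+\widetilde O\Big(\sqrt{\min\{n,d\}}\cdot\frac{L\Delta}{\varepsilon}\Big)\quad\text{queries.}$$

*Proof.* For $d\le n$, use Lemma 4.2. For $d>n$, stop Algorithm 2 at the budget of Theorem 5.1, and use $(nK)^{2/3}\ell^{1/3}\le n+\sqrt{n\ell}\,K$ with $\ell=\ln(1/\delta)$. $\square$

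**Remark 5.3.** Lemmas 3.1 and 4.2 need only $\mathbb E_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$. Suppose $f=\mathbb E_if_i$ and the gradient variance at $x^\phi$ is at most $\sigma^2$. Estimate $v_0$ to error $\gamma/50$ by Lemma 3.2(b). If all estimates succeed, then $E_1\le\gamma/10+\gamma/50<\gamma/8$. The final check would then pass, so it can be omitted. The cost is $\widetilde O(\sqrt d\,(K+\sigma/\gamma))$.

## 6 Lower Bounds

Here $C$ is a sufficiently large universal constant. An algorithm has a fixed query budget and must work on every instance with the given $n,d,L,\Delta,\varepsilon$. Its choices of indices and points are unrestricted.

**Theorem 6.1.** *Let $K\ge C$ and $\delta\in[0,1/3]$, and let $d$ be sufficiently large in terms of $n$ and $K$. Every classical randomized algorithm with failure probability at most $\delta$ needs $\Omega(Q(n,K,\delta))$ queries.*

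**Theorem 6.2.** *Let $K\ge C$ and $d\ge C\log^2K$. Every quantum algorithm with success probability at least $2/3$ needs*

$$\Omega\Big(n+\sqrt{\min\{n,\ d/\log K\}}\cdot K\Big)\quad\text{queries.}$$

Both are proved in the appendix. The exact logarithmic factors in the quantum complexity remain open, as does its value in smaller dimensions.

# Appendix

## A Detailed Proof of the Lower Bounds

### A.1 Common Ingredients

Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a unit vector $u$ and any vector $w$, define

$$h(y)=\sqrt{1+\|y\|^2},\qquad s_u(y)=\langle u,y\rangle-\frac{h(y)}2,\qquad\kappa_w(y)=200+\frac{2\langle w,y\rangle}{\sqrt{1+\|y\|^2/100^2}}.$$

We have $\|\nabla h\|\le1$, $\|\nabla^2h\|\le1/h$ and $\langle u,\nabla s_u\rangle\ge1/2$. If $\|w\|\le1$, then $\kappa_w$ takes values in $[0,400]$, is $2$-Lipschitz, and is $O(1)$-smooth.

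**Lemma A.1.** *If $s_u(y)\le1$ and $\lambda\ge0$, then $g=\nabla h(y)-\lambda\nabla s_u(y)-\nabla\kappa_u(y)$ satisfies $\|g\|>1/10$.*

*Proof.* Put $\beta=(1+\|y\|^2/100^2)^{-1/2}$, and let $P$ be the projection onto $y^\perp$. Then

$$\nabla\kappa_u=2\beta^3u+2(\beta-\beta^3)Pu.$$

If $\|y\|\le30$, then $\beta^3>0.87$, so $\langle u,g\rangle\le1-2\beta^3<-0.7$.

Otherwise let $\hat y=y/\|y\|$. From $s_u(y)\le1$ and $h(y)\le1+\|y\|$ we get $\langle u,\hat y\rangle\le0.55$. The vector $z=u-\frac34\hat y$ then satisfies

$$\|z\|\le7/4,\qquad\langle z,\nabla h\rangle\le-0.19,\qquad\langle z,u\rangle>0,\qquad\langle z,Pu\rangle\ge0.$$

Hence $\langle z,\nabla s_u\rangle$ and $\langle z,\nabla\kappa_u\rangle$ are non-negative. So $\langle z,g\rangle\le-0.19$, and $\|g\|>1/10$. $\square$

**Rescaling.** Each construction below gives $C_1W$-smooth functions $F_i$ whose average satisfies $F(0)-\inf F\le C_1T$. Here $W$ and $T$ are parameters, and $C_1\ge1$ is universal. Put

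$$f_i(x)=10\gamma\zeta\,F_i(x/\zeta),\qquad\zeta=10\gamma C_1W/L,\qquad x^\phi=0.$$

Each $f_i$ is $L$-smooth, and $\varepsilon$-stationarity corresponds to $\|\nabla F\|\le1/10$. The gap is at most $\Delta$ provided that

$$WT\le c_0K,\qquad c_0=1/(100C_1^2).\tag{A.1}$$

We work with the unscaled functions from now on.

### A.2 A Long Chain in Small Dimension

Let $x=(y_1,\dots,y_J)$ with each $y_j\in\mathbb R^p$, and let $T=2^J-1$. The *level* $j(t)$ of $t\in[T]$ is the number $j$ such that $t/2^{j-1}$ is an odd integer. Each $t$ has a unit *secret* $u_t\in\mathbb R^p$ and a *hint* $w_t\in\mathbb R^p$.

With $j=j(t)$ and $\rho_j=2^{2j/3}$, define

$$s_t(x)=s_{u_t}(y_j),\qquad\alpha_t=\chi(s_t/\rho_j-1),\qquad\Lambda_t=\int_0^{s_t}\chi(r)\big(1-\chi(r-2\rho_j)\big)\,dr.$$

Thus $0\le\Lambda_t\le3\rho_j$, and $d\Lambda_t/ds_t=1$ for $s_t\in[1,2\rho_j]$. Set $D_0=400$ and $D_j=2D_{j-1}+24\rho_j$, so that $D_j=O(2^j)$.

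We define a function $G_I$ for every dyadic interval $I\subseteq\{0,\dots,T\}$. At the leaves,

$$G_{\{t-1\}}=-\kappa_{w_t}(y_{j(t)})\quad(t\in[T]),\qquad G_{\{T\}}=0.$$

Suppose $|I|=2^j\ge2$. Let $I_0$ and $I_1$ be its left and right halves, and let $t=\min I_1$. Then $j(t)=j$. We call $t$ the *node* of $I$, and set

$$G_I=(1-\alpha_t)G_{I_0}+\alpha_t(G_{I_1}-D_{j-1})-8\Lambda_t.\tag{A.2}$$

Finally, let $F_{u,w}=G_{\{0,\dots,T\}}+\sum_jh(y_j)$. This function is affine in $w=(w_1,\dots,w_T)$.

**Lemma A.2.**

*(a) If all $\|w_t\|\le W$, where $W\ge1$, then $F_{u,w}$ is $O(W)$-smooth. Also, $F_{u,u}(0)-\inf F_{u,u}=O(T)$.*

*(b) If $s_T(x)\le0$, then $\|\nabla F_{u,u}(x)\|>1/10$.*

*(c) For each $t$ there is a function $F^{[t]}_{u,w}$ that depends only on $u_1,\dots,u_{t-1}$ and $w_1,\dots,w_t$. It has the same value and gradient as $F_{u,w}$ at every $x$ with $s_{t'}(x)\le0$ for all $t'\ge t$.*

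*Proof.* (a) Since $F_{u,w}=WF_{u,w/W}-(W-1)F_{u,0}$, we may assume $W=1$. By induction, $-D_j\le G_I\le0$ when $|I|=2^j$. This gives the gap bound.

Wherever a derivative of $\alpha_t$ is non-zero, we have $\|y_j\|\ge\rho_j$. Hence $\|\nabla\alpha_t\|=O(\rho_j^{-1})$ and $\|\nabla^2\alpha_t\|=O(\rho_j^{-2})$. The first two derivatives of $\Lambda_t$ are $O(1)$ and involve only $y_j$.

By (A.2), level $j$ adds $O(2^j/\rho_j+1)$ to the gradient bound. So $\|\nabla G_I\|=O(2^{j/3})$. For second derivatives along $z=(z_1,\dots,z_J)$, we obtain

$$|G_I''|\le\max\{|G_{I_0}''|,|G_{I_1}''|\}+O\Big(\frac{2^{j/3}}{\rho_j}+\frac{2^j}{\rho_j^2}\Big)\|z\|^2+O(\|z_j\|^2).$$

The middle coefficient is $O(2^{-j/3})$, so the sum over all levels is $O(\|z\|^2)$.

(b) Walk down from the root. At node $t$, go left if $s_t\le1$, go right if $s_t\ge2\rho_{j(t)}$, and otherwise stop. Every node passed has $\alpha_t\in\{0,1\}$ and $\nabla\alpha_t=0$. So if the walk ends at $I$, then

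$$\nabla F_{u,u}=\nabla G_I+\sum_j\nabla h(y_j)-8\sum_{t\text{ passed}}\nabla\Lambda_t.$$

Suppose the walk stops at a node $t$ of level $j$. Differentiate in the block $y_j$ along $u_t$. The terms contribute as follows.

- The passed nodes contribute nothing, since they belong to other levels.
- The derivative of $\alpha_t$ is non-negative, and it multiplies $G_{I_1}-D_{j-1}-G_{I_0}\le0$.
- $G_{I_0}$ and $G_{I_1}$ depend on $y_j$ only through convex combinations of leaves, with weights independent of $y_j$. Together they contribute at most $2$.
- The term $h(y_j)$ contributes at most $1$, and $-8\Lambda_t$ contributes at most $-4$.

The directional derivative is therefore at most $-1$.

Otherwise the walk reaches a leaf. This leaf is not $T$, because $s_T\le0$; call it $t-1$. The walk went left at node $t$, which is the only passed node of level $j(t)$. The gradient in that block has the form in Lemma A.1.

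(c) Replace $\alpha_{t'}$ and $\Lambda_{t'}$ by zero for all $t'\ge t$. These functions and their gradients already vanish where $s_{t'}\le0$. Each leaf $t'\ge t$ lies in the right half of node $t'$, so it now has weight zero. The remaining leaves involve only $w_1,\dots,w_t$. $\square$

### A.3 Proof of Theorem 6.2

**The term $n$.** Let $n'$ be the odd number in $\{n-1,n\}$. Take $z\in\{\pm1\}^{n'}$ with $\sum z_i=\pm1$, and put $z_n=0$ if $n$ is even. Define

$$f_i(x)=\tfrac L2x_1^2-2\gamma nz_ix_1.$$

The gap is $2\varepsilon/L\le\Delta$. At an $\varepsilon$-stationary point, $x_1$ has the sign of $\sum z_i$. Distinguishing the Hamming weights $(n'\pm1)/2$ takes $\Omega(n')$ quantum queries [22].

**Parameters.** Put

$$p_0=\lfloor d/\log_2K\rfloor,\qquad m=\min\{n,p_0\},\qquad p=m\lfloor p_0/m\rfloor,\qquad W=2\sqrt m.$$

It remains to prove the bound $\Omega(\sqrt mK)$. We may assume $c_0K\ge3W$, since otherwise $\sqrt mK=O(n)$. Let $T=2^J-1$ be maximal subject to (A.1). Then $T\ge3$, $T=\Omega(K/\sqrt m)$ and $pJ\le d$. Unused coordinates are ignored.

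Draw the secrets independently and uniformly from $\{\pm p^{-1/2}\}^p$. Hoeffding's inequality gives

$$\Pr[s_t(x)>0]\le e^{-p/8}\quad\text{for every fixed }x.\tag{A.3}$$

Split the $p$ coordinates into $m$ equal blocks, and assign $k=\lfloor n/m\rfloor$ components to each block. For an assigned component $i$, let $w^i_t$ be $n/k$ times the restriction of $u_t$ to the block of $i$. For the other components, let $w^i_t=0$.

Then $\|w^i_t\|\le W$ and $\frac1n\sum_iw^i_t=u_t$. So the components $F_i=F_{u,w^i}$ have average $F_{u,u}$.

**An ideal run.** Let $k_0=\lfloor m/100\rfloor$. Consider an algorithm with $N=(T-1)(k_0+1)$ queries, and defer all its measurements to the end. Split the queries into $T-1$ stages of $k_0+1$ each.

In the *ideal run*, queries in stage $t$ are answered using $F^{[t]}_{u,w^i}$. The state entering stage $t$ then depends only on $u_1,\dots,u_{t-1}$. Fix these secrets, and let $\psi$ be the ideal state just before some query of stage $t$.

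The oracle of this stage is a sum of operators that each depend on at most one block of $u_t$. Hence $\psi$ is a sum of vectors that each depend on at most $k_0$ blocks. As $u_t$ varies, $\psi$ stays in a fixed subspace of dimension at most

$$\binom m{k_0}2^{k_0p/m}\le(200e)^{p/100}\le e^{p/15}.$$

Let $P$ project onto this subspace, and let $\Pi_{t'}$ project onto query points with $s_{t'}>0$. By (A.3), $\mathbb E\,\Pi_t\preceq e^{-p/8}I$. Since $|\psi\rangle\langle\psi|\preceq P$,

$$\mathbb E\|\Pi_t\psi\|^2\le\mathbb E\operatorname{tr}(\Pi_tP)\le e^{p/15-p/8}\le e^{-p/20}.$$

For $t'>t$, the state $\psi$ is independent of $u_{t'}$. So $\mathbb E\|\Pi_{t'}\psi\|^2\le e^{-p/8}$.

**Comparison with the real run.** By Lemma A.2(c), the images of $\psi$ under the real and ideal oracles differ by at most

$$2\Big(\sum_{t'\ge t}\|\Pi_{t'}\psi\|^2\Big)^{1/2}.$$

By unitarity and the triangle inequality, the two final states are at expected distance at most $2N\sqrt Te^{-p/40}$.

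The ideal output is independent of $u_T$, and success requires $s_T>0$ by Lemma A.2(b). The real success probability, averaged over the secrets, is therefore at most

$$e^{-p/8}+4N\sqrt Te^{-p/40}\le e^{-p/8}+4pK^{3/2}e^{-p/40}<\frac23.$$

Here we used $N\le pT$, $T\le K$, and $p\ge p_0/2=\Omega(C\log K)$. Since $N=\Omega(mT)=\Omega(\sqrt mK)$, the theorem follows. $\square$

### A.4 Proof of Theorem 6.1

Theorem 6.2, whose instances admit a finite encoding of any classical run, already gives $\Omega(n+\sqrt nK)$; compare [7]. Put

$$\ell=\ln\frac1\delta,\qquad r=\Big\lfloor\min\Big\{\frac n8,\Big(\frac{n^2\ell}K\Big)^{1/3}\Big\}\Big\rfloor,\qquad W=\frac nr,\qquad T=\Big\lfloor\frac{c_0Kr}n\Big\rfloor.$$

We may assume $n\ge500$, $r\ge\sqrt n$ and $T\ge4$, since otherwise $Q(n,K,\delta)=O(n+\sqrt nK)$. It then suffices to prove the bound $\Omega(nT)=\Omega(Kr)$.

**The functions.** Consider the complete binary tree of depth $T$. Write $|a|$ for the depth of a node $a$, and $a^-$ for its parent. Let $x=(y_1,\dots,y_T)$, where $y_t\in\mathbb R^{2^t}$ has one basis vector $e_a$ for each node of depth $t$.

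Put $s_a(x)=s_{e_a}(y_{|a|})$ and $\Gamma_a=\chi(s_a)$, with $\Gamma_{\rm root}=1$. For coefficients $\theta=(\theta_a)$, define

$$H_\theta(x)=\sum_{t=1}^Th(y_t)-\sum_{a\ne\rm root}\theta_a\,\Gamma_{a^-}(x)\,\kappa_{e_a}(y_{|a|}).$$

At most three nodes of each depth have $s_a>0$, because this requires $\langle e_a,y_{|a|}\rangle>\|y_{|a|}\|/2$. Say that a query at $x$ *reads* $a$ if $|a|=1$ or $s_{a^-}(x)>0$. A query reads at most six nodes of each depth.

The terms of unread nodes vanish at $x$, together with their derivatives. Each remaining term involves at most two consecutive blocks. Hence $H_\theta$ is $O(W)$-smooth when all $|\theta_a|\le W$.

Let $\pi=(\pi_1,\dots,\pi_T)$ be a path from the root to a leaf, and let $H_\pi$ correspond to its indicator vector. Its gap is at most $400T$. If $s_{\pi_T}(x)\le0$, take the first $t$ with $s_{\pi_t}(x)\le1$. The preceding gate equals $1$, so the gradient in block $y_t$ has the form in Lemma A.1. Therefore

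$$s_{\pi_T}(x)\le0\quad\Longrightarrow\quad\|\nabla H_\pi(x)\|>1/10.\tag{A.4}$$

Give each non-root node a column $z_a\in\{0,1\}^n$. The column has $\lfloor n/2\rfloor+r$ ones if $a\in\pi$ (*biased*), and $\lfloor n/2\rfloor$ ones otherwise (*neutral*). Component $i$ is $H_{\theta^i}$, where

$$\theta^i_a=\frac{nz_a^i-\lfloor n/2\rfloor}r.$$

Then $|\theta_a^i|\le W$, the components have average $H_\pi$, and (A.1) holds.

**Dealing the columns.** Regard each column as a deck of cards. The first time a query to component $i$ reads $a$, the next card of deck $a$ becomes $z_a^i$. With independently shuffled decks, this has the same distribution as running the algorithm on a random instance fixed in advance.

Describe deck $a$ by its first $n_0=\lfloor n/4\rfloor$ cards $\omega_a$, and by a permutation $\tau_a$ to be applied to the sorted remaining cards. Every pair $(\omega_a,\tau_a)$ defines both a neutral deck and a biased deck. These two decks agree on their first $n_0$ cards.

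**Lemma A.3.** *Let $N_0=\lfloor n/500\rfloor$, and consider an algorithm with at most $(T-2)N_0$ queries. For every random seed and every $(\omega,\tau)$, there is a path $\pi$ on which it fails.*

*Proof.* We choose the path during the run. Nodes already chosen use their biased decks, and all other nodes use their neutral decks. At any time, define

$$\operatorname{load}(a)=\sum_{a'\text{ in the subtree of }a}(2/3)^{|a'|-|a|}\cdot(\text{number of reads of }a'\text{ so far}).$$

A query adds at most $6\sum_{k\ge0}(2/3)^k=18$ to any load. The lighter child of a node has at most $3/4$ of that node's load.

Start at the root. After every $N_0$ queries, extend the path to the lighter child. By induction, each chosen node has load at most $54N_0$ when it is chosen, because $\frac34(54+18)=54$. This determines $\pi_1,\dots,\pi_{T-2}$.

Four leaves lie below $\pi_{T-2}$, and at least one of them has $s_a\le0$ at the algorithm's output. Complete $\pi$ to such a leaf. Each of the last two nodes has been read at most $\frac94\cdot54N_0\le n/4$ times.

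So every node of $\pi$ had used at most $n_0$ cards when it was chosen. The run is therefore identical to the run in which $\pi$ is fixed from the start. By (A.4), that run fails. $\square$

**Changing the measure.** Let $\mu$ and $\nu$ be the laws of the first $n_0$ cards of a shuffled neutral deck and a shuffled biased deck.

Given any prefix of fewer than $n_0$ cards, the two probabilities that the next card is a one differ by at most $4r/(3n)$. Under $\nu$, this probability lies in $[1/4,7/8]$. The conditional $\chi^2$-divergence of the next card is thus at most $17r^2/n^2$. By induction on the number of cards,

$$\sum_{\omega_a}\frac{\mu(\omega_a)^2}{\nu(\omega_a)}\le\Big(1+\frac{17r^2}{n^2}\Big)^{n_0}\le e^{5r^2/n}.$$

Let $P_0$ be the law under which all $\omega_a\sim\mu$, all $\tau_a$ are uniform, and these and the seed are independent. By Lemma A.3, some fixed path $\pi$ has a failure event $\mathcal E$ with $P_0(\mathcal E)\ge2^{-T}$.

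Let $P_\pi$ be the same law, except that $\omega_a\sim\nu$ for the $T$ nodes of $\pi$. Under $P_\pi$ all decks are uniformly shuffled, so $P_\pi(\mathcal E)\le\delta$. Cauchy–Schwarz gives

$$4^{-T}\le P_0(\mathcal E)^2\le P_\pi(\mathcal E)\,e^{5Tr^2/n}\le\delta\,e^{5Tr^2/n}.$$

This is impossible for $\delta=0$. For $\delta>0$, since $r^2\ge n$, it gives

$$\ell\le\frac{7Tr^2}n\le\frac{7c_0Kr^3}{n^2}\le7c_0\ell<\ell,$$

which is a contradiction. Hence more than $(T-2)N_0=\Omega(nT)$ queries are needed. $\square$
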